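\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf Sign Patterns of Inverse Euclidean Distance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $(+,-,0)$ sign patterns of inverses of nonsingular Euclidean distance matrices are studied. These patterns are Fiedler's extended graphs, which record which dihedral angles of a simplex are acute, right or obtuse, and where the circumcenter lies relative to each facet. Recognizing them is shown to be complete for the existential theory of the reals, and hence NP-hard. Two positive results are also given. First, the patterns with no negative off-diagonal entry are characterized using the subtour inequalities of the traveling salesman problem; the planar ones are exactly the cycles and the graphs of convex polyhedra inscribed in a sphere. Second, a pattern occurs whenever every vertex cut of its positive graph contains a negative edge.
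\end{abstract}

\noindent {\bf Keywords and Subject Classifications:} sign pattern matrices (15B35), positive matrices and their generalizations (15B48), distance geometry (51K05), computational difficulty of problems (68Q17)

\section{Introduction and Problem Formulation}

For several classes of nonnegative matrices, the possible sign patterns of the inverse have simple combinatorial descriptions. This is so for positive matrices \cite{jlr,fg}. For irreducible nonnegative matrices that are positive definite, Roy and Xue \cite{rx} showed that the negative entries of the inverse can form any connected graph, and no other. The same condition appears in Fiedler's theorem of 1957 on simplices: the dihedral angles can be prescribed to be acute, right or obtuse at will, provided that the acute ones form a connected graph \cite{f57}.

In 1961 Fiedler took up the next question, of how these angles constrain the position of the circumcenter \cite{f61}. He encoded both in a signed graph, the \emph{extended graph} of the simplex. It is obtained by bordering a pattern of the kind considered in \cite{rx} with one more row and column, and it is again the sign pattern of the inverse of a symmetric nonnegative matrix, this time one with a single positive eigenvalue. Fiedler found necessary conditions, such as $2$-connectivity of the positive edges, and families of examples \cite[Section~3.4]{fbook}. The same inverse arises in models of multivariate extremes \cite{acgr} and in electrical networks, where the added row is the resistance curvature \cite{dl}. Devriendt \cite{dev} characterized the graphs that admit positive weights with nonnegative curvature, and this work has been continued in \cite{abb,gsy,garcia}. Those studies concern extended graphs without negative edges. We know of no earlier characterization, or hardness result, for extended graphs in general.

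Here, we show that the one added row changes the problem completely. Recognizing extended graphs is as hard as deciding whether an arbitrary system of polynomial equations has a real solution. We then characterize the extended graphs that have no negative edges, and give a connectivity condition that is sufficient for arbitrary signs.

Let $V$ be a set of $n\ge 2$ indices. Let $\M(V)$ be the set of real symmetric matrices $M=[m_{ij}]$ indexed by $V$ that have zero diagonal and positive off-diagonal entries, are nonsingular, and have exactly one positive eigenvalue. If $z^TMz>0$, then such a matrix is negative definite on $\{y: y^TMz=0\}$. Consequently, every principal submatrix of order at least $2$ is again nonsingular with exactly one positive eigenvalue. For $n\geq 3$, it follows that the diagonal of $M^{-1}$ is negative, so only the off-diagonal signs are in question.

A \emph{Euclidean distance matrix} is a matrix $[\|p_i-p_j\|^2]$. By Schoenberg's criterion \cite{sch}, these are the symmetric matrices with zero diagonal that are negative semidefinite on $\one^\perp$. The nonsingular ones therefore lie in $\M(V)$. Conversely, if $M\in\M(V)$ and $\Delta=\mathrm{diag}(M\one)^{-1}$, then $\Delta M\Delta$ is negative definite on $\one^\perp$. Such a \emph{scaling}, that is, a congruence by a positive diagonal matrix, does not change the signs of the inverse. So we may work with $\M(V)$ throughout.

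A \emph{signed graph} $\Gamma=(V,E^+,E^-)$ consists of two disjoint sets of unordered pairs, the positive and the negative edges. Its \emph{positive graph} is $\Gamma^+=(V,E^+)$. We call $\Gamma$ \emph{feasible} if, for some $M\in\M(V)$, the off-diagonal entries of $M^{-1}$ are positive on $E^+$, negative on $E^-$ and zero elsewhere. Unlike in \cite{rx}, zero is treated as a sign of its own.

The link with simplices is as follows \cite[Chapter~1]{fbook}. Let $n\ge3$, fix $u\in V$, and scale $M$ so that $m_{ui}=1$ for all $i\ne u$. Then $M$ is the Cayley--Menger matrix of a simplex in $\R^{n-2}$ with vertices indexed by $V\setminus\{u\}$, and
\begin{equation}\label{eq:cm}
M=\begin{bmatrix}0&\one^T\\ \one&[\|p_i-p_j\|^2]\end{bmatrix},\qquad
2M^{-1}=\begin{bmatrix}-4r^2&2\lambda^T\\ 2\lambda&-L\end{bmatrix}.
\end{equation}
Here $r$ is the circumradius, $\lambda$ holds the barycentric coordinates of the circumcenter, and $L$ is the pseudoinverse of the centered Gram matrix. The weight $w_{ij}=-L_{ij}$ is positive, zero or negative according as the dihedral angle between the facets opposite $i$ and $j$ is acute, right or obtuse. Thus the feasible signed graphs are precisely the extended graphs. The weights $w$ that occur are those whose Laplacian $L$ is positive semidefinite with kernel $\R\one$, and we call them \emph{admissible}. For such weights $(L+\varepsilon I)^{-1}$ is doubly nonnegative when $\varepsilon>0$ is small, which explains the connection with \cite{rx}.

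Our main tool is the entrywise product of $M$ and $M^{-1}$, a product that Fiedler used often. The \emph{profile} of $M$ is the vector $x$, indexed by unordered pairs, with $x_{ij}=2m_{ij}(M^{-1})_{ij}$. It has the signs of $M^{-1}$, is invariant under scaling, and satisfies the \emph{degree equations}
\begin{equation}\label{eq:deg}
\sum_{j\ne i}x_{ij}=2\qquad(i\in V).
\end{equation}
For $S\subseteq V$, let $x[S]$ be the sum of $x$ over the pairs inside $S$, and let $x(\partial S)$ be the sum over the pairs with one end in $S$. By \eqref{eq:deg}, $x(\partial S)=2|S|-2x[S]$. Let $T(w)$ be a principal cofactor of $L$. By the matrix-tree theorem, $T(w)$ is the sum, over all spanning trees on $V\setminus\{u\}$, of the product of the edge weights. Since $\partial\log T/\partial w_{ij}=\|p_i-p_j\|^2$, we have
\begin{equation}\label{eq:tree}
x_e=w_e\,\frac{\partial\log T}{\partial w_e}\qquad(e\subseteq V\setminus\{u\}).
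\end{equation}
Hence a vector satisfying \eqref{eq:deg} is a profile if and only if \eqref{eq:tree} holds for some admissible $w$.

We address two questions. 1) How hard is it to decide whether a signed graph is feasible? 2) For which classes of signed graphs can feasibility be read off from the graph?

\section{Results}

The class $\ER$ consists of the decision problems that reduce in polynomial time to the solvability over $\R$ of a system of integer polynomial equations and inequalities. It contains NP; see \cite{mat}. The first question is answered by the following theorem.

\begin{theorem}\label{thm:hard}
Deciding whether a given signed graph is feasible, i.e.\ whether it is the off-diagonal $(+,-,0)$ pattern of the inverse of a nonsingular Euclidean distance matrix, is $\ER$-complete.
\end{theorem}

The proof needs four lemmas. The first shows that nonnegative profiles are governed by linear inequalities. The second glues profiles together, and the third uses gluing to turn signs into numerical conditions. The fourth supplies a nonlinear constraint. A set $S\subseteq V$ is called \emph{nontrivial} if $2\le|S|\le n-2$.

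\begin{lemma}\label{lem:nonneg}
Let $n\ge3$, and let $x\ge0$ satisfy \eqref{eq:deg}. Then $x$ is a profile if and only if either $x$ is the indicator vector of a Hamiltonian cycle, or $x(\partial S)>2$ for every nontrivial $S$.
\end{lemma}

\begin{proof}
Let $G$ be the graph formed by the support of $x$, and suppose that $x$ is a profile. For each $u$, the weights $w$ are nonnegative with support $G-u$, and $T(w)>0$. Thus $G$ is $2$-connected. By \eqref{eq:tree}, $x_e$ is the probability that $e$ lies in a random spanning tree of $G-u$, under a distribution that gives every spanning tree positive probability. Let $S$ be nontrivial, with complement $S'$. Taking $u\in S'$ gives $x[S]\le|S|-1$, that is, $x(\partial S)\ge2$.

Suppose that equality holds. Then for every $u\in S'$, every spanning tree of $G-u$ induces a tree on $S$. In particular $G[S]$ is connected. Moreover, a path that joins two distinct vertices of $S$, and has nonempty interior contained in $S'$, must visit all of $S'$. Indeed, if it missed $u$, it would extend to a spanning tree of $G-u$, and that tree could not also induce a tree on $S$. The same statements hold with $S$ and $S'$ exchanged.

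By $2$-connectivity there are disjoint edges $ij$ and $kl$ with $i,k\in S$ and $j,l\in S'$. A shortest path from $j$ to $l$ in $G[S']$ visits all of $S'$, so $G[S']$ equals this path. Likewise $G[S]$ is a path from $i$ to $k$. Let $pq$ be any edge with $p\in S$ and $q\in S'$. If $p\ne i$, then the path in $G[S']$ from $q$ to $j$ must visit all of $S'$, so $q=l$. Similarly, $p\ne k$ forces $q=j$. Hence $pq$ is $ij$ or $kl$, and $G$ is a cycle. Each $G-u$ is then a tree, so $x=1$ on the edges of $G$.

Conversely, a Hamiltonian cycle is realized by unit weights on the path $G-u$. In the other case, we have $x[V\setminus\{u\}]=n-2$, and $x[S]<|S|-1$ for every nontrivial $S$. By Edmonds' description of the spanning tree polytope \cite{edm}, the restriction of $x$ to $G-u$ lies in the relative interior of the spanning tree polytope of $G-u$. Every point of that relative interior has the form \eqref{eq:tree} for some positive edge weights \cite[Theorem~2.10]{dev}. Positive weights on a connected graph are admissible.
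\end{proof}

If $|K|=2$ or $|K|=3$, then all members of $\M(K)$ are scalings of one another. Their common profile $\kappa_K$ has the single entry $2$ in the first case, and three entries $1$ in the second. In what follows, vectors and matrices on subsets of $V$ are extended by zeros.

\begin{lemma}\label{lem:glue}
Let $V=V_1\cup V_2$, where $K=V_1\cap V_2$ has two or three elements. A vector $x$ that vanishes on all pairs between $V_1\setminus K$ and $V_2\setminus K$ is a profile on $V$ if and only if $x=x^1+x^2-\kappa_K$ for some profiles $x^1$ on $V_1$ and $x^2$ on $V_2$.
\end{lemma}

\begin{proof}
Let $M\in\M(V)$ have principal submatrices $M_1,M_2,M_K$ on $V_1,V_2,K$. By block inversion, $M^{-1}$ vanishes between $V_1\setminus K$ and $V_2\setminus K$ if and only if the Schur complement of $M_K$ does. In that case
\begin{equation}\label{eq:glue}
M^{-1}=M_1^{-1}+M_2^{-1}-M_K^{-1},
\end{equation}
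as is familiar from decomposable Gaussian models \cite{lau}. This proves necessity.

Conversely, let $M_1$ and $M_2$ have profiles $x^1$ and $x^2$. Scale them so that they agree on $K$, and complete them to a matrix $M$ for which the Schur complement of $M_K$ is block diagonal. Both blocks are negative definite, so $M$ is nonsingular with exactly one positive eigenvalue, and \eqref{eq:glue} holds. Let $m_{ij}$ be a new entry, and let $k\in K$. The principal submatrix on $\{i,j,k\}$ takes a positive value as a quadratic form, so it has one positive and two negative eigenvalues. Its determinant $2m_{ij}m_{ik}m_{jk}$ is therefore positive. Thus $m_{ij}>0$ and $M\in\M(V)$.
\end{proof}

On four vertices, \eqref{eq:deg} says that disjoint pairs have equal entries and that the three resulting values $a,b,c$ have sum $2$. We will use the following fact:
\begin{equation}\label{eq:four}
\text{if two of $a,b,c$ exceed $1$, then this vector is a profile.}
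\end{equation}
To see this, let $a,b>1$, so that $c<0$, and give a triangle the weights $1/(a-1)$, $1/(b-1)$ and $1/(c-1)$. Then $\sum w_e^{-1}=-1$, so $T=\prod w_e\cdot\sum w_e^{-1}>0$. One diagonal entry of $L$ is also positive, so $w$ is admissible. Formula \eqref{eq:tree} gives $x_e=1+w_e^{-1}$, as required.

A \emph{threshold pattern} on $V$ specifies, for each pair $e$, a dyadic rational $t_e$ and one of the conditions $x_e<t_e$, $x_e=t_e$, $x_e>t_e$.

\begin{lemma}\label{lem:threshold}
From a threshold pattern one can construct a signed graph that is feasible if and only if some profile satisfies the pattern. The time required is polynomial in $n$, in $\max|t_e|$, and in the number of binary digits of the thresholds.
\end{lemma}

\begin{proof}
A \emph{$t$-gadget} is a prescription of signs on all pairs of a vertex set except one pair $f$, such that some profile obeys the prescription and every profile that obeys it has $x_f=2-t$. Attach a $t$-gadget to $V$ by identifying $f$ with a pair $e$, and prescribe zero on the other pairs that join the gadget to $V$. By Lemma~\ref{lem:glue}, the possible restrictions to $V$ of a profile on the enlarged set are exactly the profiles on $V$ with $t$ subtracted at $e$. A sign prescribed at $e$ thus becomes a comparison of $x_e$ with $t$. It remains to construct the gadgets, and in doing so we may use any thresholds already obtained.

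A single pair is a $0$-gadget, and a triangle with two positive sides is a $1$-gadget. Gluing a $t$-gadget and a $t'$-gadget along $f$ gives a $(t+t')$-gadget. On four vertices, require $x_{34}=3$, $x_{13},x_{24}>0$ and $x_{14},x_{23}<0$. These conditions force $x_{12}=3$, and they can be met by \eqref{eq:four}. This is a $(-1)$-gadget, so all integers are available.

Next, suppose that an $s$-gadget is available, where $s>2$. By \eqref{eq:four}, the following three vectors are profiles:
\[
\begin{array}{llll}
\text{on }\{1,2,3,4\}:& x_{12}=x_{34}=s/2,& x_{13}=x_{24}=-s/2,& x_{14}=x_{23}=2;\\
\text{on }\{2,3,4,5\}:& x_{24}=x_{35}=1+s/2,& x_{23}=x_{45}=-1-s/2,& x_{25}=x_{34}=2;\\
\text{on }\{3,4,5,6\}:& x_{34}=x_{56}=s/2,& x_{35}=x_{46}=-s/2,& x_{36}=x_{45}=2.
\end{array}
\]
Glue them along $\{2,3,4\}$ and $\{3,4,5\}$. Among the nine pairs between $\{1,2,3\}$ and $\{4,5,6\}$, the resulting profile has $x_{14}=x_{25}=x_{36}=2$ and $x_{34}=s$, and it vanishes on the other five. Require these nine values, and require the signs of this profile on all remaining pairs except $12$. The degree equations at $1$, $2$ and $3$ become
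\[
x_{12}+x_{13}=0,\qquad x_{12}+x_{23}=0,\qquad x_{13}+x_{23}=-s.
\]
They force $x_{12}=s/2$, so we have a $(2-s/2)$-gadget.

Taking $s=t+4$, we can therefore pass from a $t$-gadget with $t\ge0$ to a $(-t/2)$-gadget by adding a bounded number of vertices. A dyadic rational in $(-1,0)$ equals $-t/2$ for some $t\in(0,2)$ with one digit fewer after the binary point. By induction, a number $t$ with $k$ such digits has a gadget with $O(1+|t|+k)$ vertices.
\end{proof}

Now consider a vector $x$ on $\{1,\dots,5\}$ that satisfies \eqref{eq:deg} and has $x_{12}=x_{34}=1$. It is determined by the quadruple
\[
P=(a,a',b,b')=(1-x_{13},\;1-x_{24},\;1-x_{14},\;1-x_{23}),
\]
which is subject only to $a+a'+b+b'=3$. The remaining entries are
\begin{equation}\label{eq:fifth}
x_{15}=a+b-1,\quad x_{25}=a'+b'-1,\quad x_{35}=a+b'-1,\quad x_{45}=a'+b-1.
\end{equation}
For quadruples with positive entries, put $\phi(P)=\sqrt{aa'}-\sqrt{bb'}$.

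\begin{lemma}\label{lem:five}
If $a,a'>1$ and $b,b'>0$, then $x$ is a profile if and only if $\phi(P)\ge\sqrt2$.
\end{lemma}

\begin{proof}
Note that $b,b'<1$. Take $u=5$, and call $13,24,14,23$ the cross pairs. Then
\[
T=Aw_{12}w_{34}+Bw_{12}+Cw_{34}+D,
\]
where $A=\sum w_e$ and $D=\prod w_e\cdot\sum w_e^{-1}$, with $e$ running over the cross pairs, and
\[
B=(w_{13}+w_{23})(w_{14}+w_{24}),\qquad C=(w_{13}+w_{14})(w_{23}+w_{24}).
\]
Expansion shows that $BC-AD=\Theta^2$, where $\Theta=w_{14}w_{23}-w_{13}w_{24}$.

Suppose that $x$ is a profile. The weights have the signs of $x$, so $w_{13},w_{24}<0$ and the other four are positive. By \eqref{eq:tree}, the conditions $x_{12}=x_{34}=1$ read $Cw_{34}=Bw_{12}=-D$. If $D=0$, then $B=C=0$. One factor of $B$ then vanishes, and $\sum w_e^{-1}=0$ makes the other vanish too. This gives $A=0$ and $T=0$, which is impossible. Hence
\begin{equation}\label{eq:elim}
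w_{12}=-\frac DB,\qquad w_{34}=-\frac DC,\qquad \frac{T}{w_{12}w_{34}}=-\frac{\Theta^2}{D}.
\end{equation}
At these values, $T/(w_{12}w_{34})$ is stationary in $w_{12}$ and $w_{34}$. So for a cross pair $e$, the chain rule gives $x_e=w_e\,\partial\log|\Theta^2/D|/\partial w_e$. Put $\rho_e=w_e^{-1}/\sum_f w_f^{-1}$, the sum being over cross pairs, and put $\tau=(w_{14}w_{23}+w_{13}w_{24})/\Theta$. Differentiating, we get
\begin{equation}\label{eq:rho}
\rho_{13}=x_{13}+\tau,\quad \rho_{24}=x_{24}+\tau,\quad \rho_{14}=x_{14}-\tau,\quad \rho_{23}=x_{23}-\tau.
\end{equation}
The definition of $\tau$ shows that $|\tau|>1$ and that
\begin{equation}\label{eq:tau}
(\tau-1)\rho_{13}\rho_{24}=(\tau+1)\rho_{14}\rho_{23}.
\end{equation}
Substitute \eqref{eq:rho}, divide by $\tau^2-1$, and use $a+a'+b+b'=3$. Then \eqref{eq:tau} becomes
\[
\frac{aa'}{\tau+1}-\frac{bb'}{\tau-1}=1.
\]
If $\tau<-1$, this would give $bb'>2$. So $\tau>1$, and the equation is equivalent to
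\begin{equation}\label{eq:amgm}
aa'=2+bb'+(\tau-1)+\frac{2bb'}{\tau-1}.
\end{equation}
As $\tau$ ranges over $(1,\infty)$, the right side takes exactly the values that are at least $(\sqrt2+\sqrt{bb'})^2$. This proves necessity.

Conversely, let $\phi(P)\ge\sqrt2$. Choose $\tau>1$ satisfying \eqref{eq:amgm}, and define $\rho$ by \eqref{eq:rho}. Then \eqref{eq:tau} holds, $\sum\rho_e=1$, and $\rho_{14},\rho_{23}<0$. It follows that $\rho_{13},\rho_{24}>0$. Put $w_e=-1/\rho_e$ on the cross pairs. These weights have $D<0$ and $\Theta\ne0$, and they give back the same $\rho$ and $\tau$.

Since $\rho_{13}+\rho_{14}=a'+b'-1>0$, we have $w_{13}+w_{14}>0$. The other three factors of $B$ and $C$ are positive in the same way. Thus $A,B,C>0$. Define $w_{12}$ and $w_{34}$ by \eqref{eq:elim}; both are positive, and so is $T$. In the basis ${\bf e}_3+{\bf e}_4,\,{\bf e}_4,\,{\bf e}_2$ of a complement of $\R\one$, the quadratic form of $L$ has leading principal minors $A$, $Aw_{34}+B$ and $T$. Hence $w$ is admissible, and the computation above shows that its profile is $x$.
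\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The problem is in $\ER$, since it asks for points $p_i\in\R^n$ and a matrix $W$ with given signs such that $[\|p_i-p_j\|^2]\,W=I$.

For hardness we use the following consequence of Mn\"ev's theorem \cite{mnev,shor,mat}. Given an orientation, clockwise or counterclockwise, for every triple of indices, it is $\ER$-complete to decide whether there are points in the plane with these orientations. Each orientation is the sign of a $2\times2$ determinant of coordinate differences. By polarization, it can be written as
\begin{equation}\label{eq:orient}
\ell_1^2+\ell_2^2>\ell_3^2+\ell_4^2,
\end{equation}
where each $\ell_i$ is a sum of four coordinates with coefficients $\pm1$. Fix such an instance. By homogeneity, if it is solvable then it has solutions arbitrarily close to $0$.

\medskip\noindent\emph{Step 1: reduction to linear inequalities and Lemma~\ref{lem:five}.}
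The quadruple $P^*=(48,54,2,1)/35$ has $\phi(P^*)=\sqrt2$. By \eqref{eq:fifth}, the entries $(x_{13},x_{15},x_{35})$ are affine coordinates on the quadruples with sum $3$, and at $P^*$ they equal $(-13,15,14)/35$. For $\xi\in\R^3$, let $P(\xi)$ be the quadruple with coordinates $(-13,15,14)/35+\xi$.

We construct a system $\Sigma$ in variables $\xi_1,\dots,\xi_N$ with two kinds of constraints. Some of the variables are grouped into disjoint triples, and each triple $\xi$ must satisfy $\phi(P(\xi))\ge\sqrt2$. All other constraints are strict homogeneous linear inequalities, each with a bounded number of terms and bounded integer coefficients. For an absolute constant $\delta_0>0$, the system will have these properties:
\begin{itemize}
\item[(i)] If the instance is solvable, then $\Sigma$ has solutions arbitrarily close to $0$.
\item[(ii)] If $\Sigma$ has a solution with all $|\xi_k|\le\delta_0$, then the instance is solvable.
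\end{itemize}

Consider two planes through $P^*$, both consisting of quadruples with sum $3$:
\begin{align*}
\Pi^+(\alpha,\beta)&=P^*+\tfrac{\alpha}{35}(588,294,-588,-294)+\tfrac{\beta}{35}(300,600,-600,-300),\\
\Pi^-(\alpha,\beta)&=P^*+\tfrac{\alpha}{35}(-392,-441,392,441)+\tfrac{\beta}{35}(-400,-450,450,400).
\end{align*}
Direct expansion gives
\begin{align*}
\text{on }\Pi^+:&\quad b=2b', & aa'-2(1+b')^2&=72\,\big((1+\alpha)(1+\beta)-1\big);\\
\text{on }\Pi^-:&\quad 8a'=9a, & 2\left(\tfrac34a-1\right)^2-bb'&=2\,\big(1-(1+\alpha)(1+\beta)\big).
\end{align*}
Let $h(\alpha)=(1+\alpha)^{-1}-1$. Near $P^*$ we have $a,a'>4/3$ and $b,b'>0$. So for small $\alpha$ and $\beta$,
\[
\phi(\Pi^+(\alpha,\beta))>\sqrt2\iff\beta>h(\alpha),\qquad
\phi(\Pi^-(\alpha,\beta))>\sqrt2\iff\beta<h(\alpha).
\]

Let $\alpha$ and $\beta$ be linear forms in the variables introduced so far, and write $\Pi^\pm(\alpha,\beta)=(\bar a,\bar a',\bar b,\bar b')$. To express $\phi(\Pi^\pm(\alpha,\beta))>\sqrt2$, introduce a new triple $\xi$, and require that $P(\xi)=(a,a',b,b')$ satisfy
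\[
a<\bar a,\qquad a'<\bar a',\qquad b>\bar b,\qquad b'>\bar b'.
\]
These inequalities are linear and homogeneous, since $P^*$ cancels. Together with $\phi(P(\xi))\ge\sqrt2$, they imply $\phi(\Pi^\pm)>\sqrt2$ by monotonicity. Conversely, if $\phi(\Pi^\pm)>\sqrt2$, then we may take $P(\xi)=\Pi^\pm+(-\varepsilon,-\varepsilon,\varepsilon,\varepsilon)$ for small $\varepsilon>0$. Thus both $\beta>h(\alpha)$ and $\beta<h(\alpha)$ can be expressed.

Squares are now obtained from reciprocals, in the spirit of \cite{aam}. The function $h$ is decreasing, and $h\big(\frac12(h(\ell)+h(-\ell))\big)=-\ell^2$. Hence, near $0$, the inequality $\eta>-\ell^2$ holds if and only if there are small $\alpha,\beta$ with
\[
\alpha<h(\ell),\qquad \beta<h(-\ell),\qquad \eta>h\big(\tfrac12(\alpha+\beta)\big).
\]
Reversing all three inequalities expresses $\eta<-\ell^2$. Finally, replace each condition \eqref{eq:orient} by
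\[
\eta_1>-\ell_1^2,\quad \eta_2>-\ell_2^2,\quad \eta_3<-\ell_3^2,\quad \eta_4<-\ell_4^2,\quad \eta_1+\eta_2<\eta_3+\eta_4,
\]
with new variables $\eta_i$, and clear denominators. This defines $\Sigma$.

Each auxiliary variable may be chosen arbitrarily close to the quantity that bounds it, which gives (i). Up to renaming of variables, only finitely many linear forms occur. So there is an absolute constant $\delta_0$ such that, when all $|\xi_k|\le\delta_0$, every argument of $h$ lies in $(-1,1)$ and every quadruple above has $a,a'>4/3$ and $b,b'>0$. This gives (ii).

\medskip\noindent\emph{Step 2: a change of variables.}
Lemma~\ref{lem:threshold} provides only dyadic constants, so the denominator $35$ has to be absorbed. Let $\delta=2^{-12q}$, where the positive integer $q$ is chosen below. Since $35$ divides $2^{12}-1$, the number $(1-\delta)/35$ is dyadic. Put $\nu_k=-13$, $15$ or $14$ if $\xi_k$ is the first, second or third variable of a triple, and put $\nu_k=0$ otherwise. Define
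\begin{equation}\label{eq:zeta}
\zeta_0=\delta,\qquad \zeta_k=\xi_k+\nu_k\delta/35\quad(1\le k\le N).
\end{equation}
After multiplication by $35$, the linear inequalities of $\Sigma$ take the form
\begin{equation}\label{eq:lin}
\sum_{k=0}^N c_{lk}\zeta_k<0\qquad(l=1,\dots,m),
\end{equation}
where the $c_{lk}$ are bounded integers that do not depend on $q$.

\medskip\noindent\emph{Step 3: encoding the linear inequalities as cuts.}
For each $k=0,\dots,N$, take an even cycle $Z_k$, and let $z_k$ be a vector that is alternately $+1$ and $-1$ on its edges and is zero elsewhere. The cycles are vertex-disjoint, with one exception. The three cycles of a triple contain, respectively, the sides $13$, $15$ and $35$ of a triangle belonging to that triple, and they share no vertices other than the common ends of these sides. We let $z_k=-1$ on the side that $Z_k$ contains.

For each $l$ and $k$, select $|c_{lk}|$ edges of $Z_k$ on which $z_k$ has the sign of $c_{lk}$. With cycles of length $O(m)$, we can arrange that all selected edges are vertex-disjoint, that they avoid the vertices of the triangles, and that no cycle edge joins two of them. Let $S_l$ be the set of ends of the edges selected for $l$, padded with new vertices so that all the $S_l$ have the same size $s\ge2$, a power of $2$. Then $z_k[S_l]=c_{lk}$.

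Call the sets $S_l$ and the remaining single vertices \emph{parts}. Add further single vertices so that the number $p$ of parts is at least $5$ and $p-1$ is a power of $2$. Let $U$ be the resulting vertex set.

Let $x^0$ be the average of the indicator vectors of all Hamiltonian cycles on $U$ in which every part is consecutive. Its entries are $2/s$ inside each $S_l$, and $2/((p-1)|Q||Q'|)$ between distinct parts $Q$ and $Q'$. They are positive integer multiples of the dyadic number $\gamma=1/((p-1)s^2)$. The vector $x^0$ satisfies \eqref{eq:deg}, and $x^0(\partial S_l)=2$.

We claim that $x^0(\partial S)\ge2+\gamma$ for every nontrivial $S$ other than the $S_l$ and their complements. It is enough to find one of the averaged cycles in which $S$ is not consecutive. If $S$ is a union of parts, then $S$ and its complement each contain at least two parts, and these can be interleaved. Otherwise some part $Q$ meets both $S$ and its complement. If $U\setminus Q$ also meets both, then take any of the cycles; either it, or the cycle obtained by reversing $Q$, will do. In the remaining case, $S$ or its complement is a proper subset of $Q$ with at least two elements, and we place another vertex of $Q$ between two of them. This proves the claim.

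Choose the least $q$ for which $2\delta\le\delta_0$ and $\delta\sum_k|Z_k|<\gamma$. If all $|\zeta_k|\le\delta$, then the vector
\[
x^\zeta=x^0+\sum_{k=0}^N\zeta_kz_k
\]
is positive and satisfies \eqref{eq:deg}. It has $x^\zeta(\partial S)>2$ for all the sets $S$ in the claim, while $x^\zeta(\partial S_l)=2-2\sum_kc_{lk}\zeta_k$. By Lemma~\ref{lem:nonneg},
\begin{equation}\label{eq:host}
x^\zeta\text{ is a profile on }U\iff\zeta\text{ satisfies \eqref{eq:lin}}.
\end{equation}

\medskip\noindent\emph{Step 4: the threshold pattern.}
Extend each triangle $\{1,3,5\}$ to a five-vertex set by adding two new vertices, labeled $2$ and $4$. Impose the following conditions.
\begin{itemize}
\item[(a)] If a pair $e\subseteq U$ is not an edge of any of $Z_1,\dots,Z_N$, then $x_e=(x^0+\delta z_0)_e$.
\item[(b)] If $e$ is an edge of $Z_k$ with $k\ge1$, and is not a side of a triangle, then $x_e>x^0_e-\delta$.
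\item[(c)] If $e$ is the side of a triangle that lies on $Z_k$, then $x_e=x^0_e-1+(1-\delta)\nu_k/35$.
\item[(d)] In each five-vertex set, $x_{12}=x_{34}=1$, $x_{24}<0$, and $x_{14},x_{23},x_{25},x_{45}>0$. All pairs that join $2$ or $4$ to a vertex outside this set have $x_e=0$.
\end{itemize}
The thresholds are bounded dyadic numbers with logarithmically many digits.

Suppose that a profile satisfies these conditions. By repeated use of Lemma~\ref{lem:glue}, it is obtained by gluing, along the triangles, a profile $x'$ on $U$ and a profile $y$ on each five-vertex set. By (a), the vector $x'-x^0-\delta z_0$ is supported on $Z_1,\dots,Z_N$, and it has sum zero at every vertex. It therefore alternates along each $Z_k$, except possibly on a side of a triangle. After suitable multiples $\zeta_kz_k$ are subtracted, what remains is supported on the disjoint triangles and has sum zero at every vertex, so it vanishes. Thus $x'=x^\zeta$ with $\zeta_0=\delta$. Condition (b) gives $|\zeta_k|<\delta$ for $k\ge1$, so \eqref{eq:lin} holds by \eqref{eq:host}.

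Define $\xi$ by \eqref{eq:zeta}; then all $|\xi_k|<2\delta\le\delta_0$. On a side $e$ of a triangle that lies on $Z_k$, we have $x_e=x^0_e-\zeta_k+y_e-1$. So (c) says that $y_e=\nu_k/35+\xi_k$. The quadruple of $y$ is therefore the value of $P$ at the corresponding triple, and Lemma~\ref{lem:five} gives $\phi\ge\sqrt2$ there. Hence $\xi$ solves $\Sigma$, and the instance is solvable by (ii).

Conversely, suppose that the instance is solvable. Since $|\nu_k|<35$, property (i) provides a solution of $\Sigma$ with $|\zeta_k|<\delta$ for all $k\ge1$. Then $x^\zeta$ is a profile by \eqref{eq:host}, and each triple gives a five-vertex profile by Lemma~\ref{lem:five}. Gluing these yields a profile that satisfies (a)--(d).

Lemma~\ref{lem:threshold} now converts the threshold pattern into a signed graph that is feasible exactly when the instance is solvable. All steps take polynomial time.
\end{proof}

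{\em Remark 1:} Theorem~\ref{thm:hard} limits the form that a characterization of extended graphs can take. Unless $\mathrm{NP}=\mathrm{coNP}$, infeasibility cannot always be certified by an obstruction that is checkable in polynomial time, such as the disconnecting partition in \cite{rx}. Unless $\mathrm{NP}=\ER$, feasibility has no such certificates either. \newline

{\em Remark 2:} The signed graph in the proof contains a $1$-gadget, whose third vertex has two positive edges and no others. Take this vertex as $u$ in \eqref{eq:cm}. It follows that it is $\ER$-complete to decide whether a simplex with prescribed acute, right and obtuse dihedral angles can have a specified edge as a diameter of its circumsphere. Also, the matrices $-M$ with $M\in\M(V)$ are the Lorentzian Gram matrices of the vertices of ideal simplices in hyperbolic $(n-1)$-space, and $-M^{-1}$ is a Gram matrix of the facet normals. So recognizing the patterns of acute, right and obtuse dihedral angles of ideal hyperbolic simplices is $\ER$-complete as well. In both statements the dimension is part of the input. \newline

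We turn to the second question. When there are no negative edges, it has a complete answer.

\begin{theorem}\label{thm:nonneg}
Let $\Gamma$ be a signed graph on $n\ge4$ vertices with no negative edges. Then $\Gamma$ is feasible if and only if either it is a cycle, or its edges admit positive weights that sum to $2$ at every vertex and to more than $2$ across every cut $\partial S$ with $S$ nontrivial. This can be decided in polynomial time. If in addition $\Gamma$ is planar, then it is feasible if and only if it is a cycle or the graph of a convex polyhedron in $\R^3$ inscribed in a sphere.
\end{theorem}

\begin{proof}
The first assertion follows from Lemma~\ref{lem:nonneg}. To test it, maximize $\varepsilon$ over vectors $x$ supported on $E^+$, subject to \eqref{eq:deg}, to $x_e\ge\varepsilon$ on $E^+$, to $\varepsilon\ge0$, and to $x(\partial S)\ge2+\varepsilon$ for nontrivial $S$. A violated cut constraint can be found by computing a minimum cut between each two disjoint pairs of vertices. The ellipsoid method therefore solves this linear program in polynomial time \cite{gls}.

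For the planar case we use Rivin's theorem \cite{hrs,riv}. It states that a $3$-connected planar graph is the graph of a convex polyhedron inscribed in a sphere if and only if its edges admit weights in $(0,\pi)$ that sum to $2\pi$ at each vertex and to more than $2\pi$ on every other minimal edge cut. Every cut is a disjoint union of minimal cuts, so such weights, divided by $\pi$, satisfy our condition.

Conversely, let $x$ satisfy our condition. Taking $S$ to be the two ends of an edge $e$ gives $x_e<1$. It remains to check that $\Gamma$ is $3$-connected. Suppose that $V\setminus\{u,v\}$ splits into nonempty sets $S$ and $S'$ with no edge between them. Then $S\cup\{u\}$ and $S\cup\{v\}$ are nontrivial. The weights of their cuts add up to the sum of the weighted degrees of $u$ and $v$, which is $4$. This is a contradiction.
\end{proof}

{\em Remark 3:} The sufficiency part of Theorem~\ref{thm:nonneg} rests on the parametrization by the spanning tree polytope that Devriendt \cite{dev} used to study nonnegative resistance curvature. Relative to that work, the theorem prescribes exactly which curvatures vanish, and it treats $u$ like every other vertex. It is in this symmetric form that the subtour inequalities and inscribed polyhedra appear. \newline

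For arbitrary signs and $n\ge3$, the positive graph of a feasible $\Gamma$ must be $2$-connected, as Fiedler showed. Indeed, for each $u$, admissible weights have a positive sum across every cut of $V\setminus\{u\}$. A stronger connectivity condition turns out to be sufficient. By a \emph{vertex cut} we mean any set of vertices, possibly empty, whose removal leaves a disconnected graph.

\begin{theorem}\label{thm:cut}
Let $\Gamma$ be a signed graph on $n\ge3$ vertices. If every vertex cut of $\Gamma^+$ contains both ends of a negative edge, then $\Gamma$ is feasible. In particular, a pattern with no zero entries is feasible if its positive graph is connected and has no separating clique.
\end{theorem}

\begin{proof}
The set $\M(V)$ is open in the space of symmetric matrices with zero diagonal. On it, consider
\[
F(M)=\log|\det M|-\sum_{e\in E^+}m_e-\sum_{e\in E^-}\frac1{m_e}.
\]
At a maximizer, $2(M^{-1})_e$ equals $1$ on $E^+$, equals $-1/m_e^2$ on $E^-$, and vanishes on all other pairs. So it is enough to show that $F$ attains its supremum.

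We need two inequalities for $M\in\M(V)$. For every Hamiltonian cycle $C$ of the complete graph on $V$, and for distinct $i,j,k,l$,
\begin{equation}\label{eq:two}
|\det M|\le2^{n-2}\prod_{e\in C}m_e,\qquad
\sqrt{m_{ij}m_{kl}}\le\sqrt{m_{ik}m_{jl}}+\sqrt{m_{il}m_{jk}}.
\end{equation}
Both are invariant under scaling, so we may assume the form \eqref{eq:cm}. By the Cayley--Menger formula, $|\det M|$ is $2^{n-2}$ times the Gram determinant of the edge vectors of the path $C-u$. The first inequality thus follows from Hadamard's inequality. With $u=l$, the second is the triangle inequality.

Take a sequence along which $F$ increases to its supremum, and put $t_e=\log m_e$. Along this sequence, $|\det M|$ is bounded away from $0$. If $t$ has a bounded subsequence, then a limit point lies in $\M(V)$ and is a maximizer. Otherwise, we may assume that $\|t\|\to\infty$ and $t/\|t\|\to d\ne0$. We show that this is impossible.

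Since $\log|\det M|\le O(\|t\|)$ and $F$ is bounded below along the sequence, each term subtracted in $F$ is $O(\|t\|)$. Therefore
\begin{equation}\label{eq:dsign}
d_e\le0\ \text{ on }E^+,\qquad d_e\ge0\ \text{ on }E^-.
\end{equation}
By the first inequality in \eqref{eq:two}, $d$ has a nonnegative sum on every Hamiltonian cycle. As $d\ne0$, some pair has $d_{ab}>0$. By the second inequality, $d$ satisfies the four-point condition familiar from tree metrics: the largest of $d_{ij}+d_{kl}$, $d_{ik}+d_{jl}$ and $d_{il}+d_{jk}$ occurs at least twice.

For $i\ne a,b$, put $\alpha_i=d_{ia}$ and $\beta_i=d_{ab}-d_{ib}$. For distinct $i,j\notin\{a,b\}$, the four-point condition says that
\begin{equation}\label{eq:fourpoint}
\text{the largest of }\ d_{ij},\ \ \alpha_i-\beta_j,\ \ \alpha_j-\beta_i\ \text{ occurs at least twice.}
\end{equation}
Choose $\theta\in(0,d_{ab})$ different from all the numbers $\alpha_i$, $\beta_i$ and $(\alpha_i+\beta_i)/2$. Let
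\[
Y=\{i\ne a,b:\ \alpha_i<\theta<\beta_i\}.
\]
By \eqref{eq:fourpoint}, $d_{ij}<0$ for distinct $i,j\in Y$. So by \eqref{eq:dsign}, $Y$ contains no negative edge.

Divide the vertices outside $Y\cup\{a,b\}$ into a set $I$, on which $\alpha_i+\beta_i<2\theta$, and a set $J$, on which $\alpha_j+\beta_j>2\theta$. Since these vertices are not in $Y$, we have $\beta_i<\theta$ on $I$ and $\alpha_j>\theta$ on $J$. For $i\in I$ and $j\in J$ we have $\alpha_j-\beta_i>\alpha_i-\beta_j$, so \eqref{eq:fourpoint} gives $d_{ij}=\alpha_j-\beta_i>0$. The numbers $d_{aj}=\alpha_j$, $d_{ib}=d_{ab}-\beta_i$ and $d_{ab}$ are positive as well. By \eqref{eq:dsign}, no positive edge joins $I\cup\{a\}$ to $J\cup\{b\}$. Thus $Y$ is a vertex cut of $\Gamma^+$ that contains no negative edge, contrary to the hypothesis.

Finally, in a pattern with no zero entries, a set that contains no negative edge is a clique of $\Gamma^+$. This gives the last assertion.
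\end{proof}

The hypothesis of Theorem~\ref{thm:cut} cannot be replaced by $2$-connectivity of $\Gamma^+$, even when there are no zeros. For example, the pattern
\[
\begin{bmatrix}
-&-&+&+\\ -&-&+&+\\ +&+&-&+\\ +&+&+&-
\end{bmatrix}
\]
has a $2$-connected positive graph, with separating clique $\{3,4\}$. It is infeasible, because \eqref{eq:deg} forces $x_{12}=x_{34}$. We have not determined in general which patterns with no zeros and with a separating clique are feasible. The reduction in Theorem~\ref{thm:hard} relies on zero entries, so it does not show that this special case is hard. \newline

{\em Remark 4:} Theorem~\ref{thm:cut} applies whenever every two vertices have a pair of common positive neighbors that are joined by a negative edge. A uniformly random signed graph lacks this property with probability at most $\binom n2(1-3^{-5})^{\lfloor n/2\rfloor-1}$. Thus the proportion of signed graphs on $n$ vertices that are extended graphs of simplices tends to $1$, although recognizing them is $\ER$-complete.

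\begin{thebibliography}{99}

\bibitem{jlr} C.~R. Johnson, F.~T. Leighton and H.~A. Robinson, Sign patterns of inverse-positive matrices, \emph{Linear Algebra Appl.} 24 (1979).

\bibitem{fg} M.~Fiedler and R.~Grone, Characterizations of sign patterns of inverse-positive matrices, \emph{Linear Algebra Appl.} 40 (1981).

\bibitem{rx} S.~Roy and M.~Xue, Sign patterns of inverse doubly-nonnegative matrices, arXiv:1903.04141 (2019).

\bibitem{f57} M.~Fiedler, \"Uber qualitative Winkeleigenschaften der Simplexe, \emph{Czechoslovak Math. J.} 7 (1957).

\bibitem{f61} M.~Fiedler, \"Uber die qualitative Lage des Mittelpunktes der umgeschriebenen Hyperkugel im $n$-Simplex, \emph{Comment. Math. Univ. Carolin.} 2 (1961).

\bibitem{fbook} M.~Fiedler, \emph{Matrices and Graphs in Geometry}, Cambridge University Press, 2011.

\bibitem{acgr} C.~Am\'endola, J.~I. Coons, A.~Grosdos and F.~R\"ottger, Algebraic statistics of H\"usler--Reiss graphical models in multivariate extremes, arXiv:2603.02191 (2026).

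\bibitem{dl} K.~Devriendt and R.~Lambiotte, Discrete curvature on graphs from the effective resistance, arXiv:2201.06385 (2022).

\bibitem{dev} K.~Devriendt, Graphs with nonnegative resistance curvature, arXiv:2410.07756 (2024).

\bibitem{abb} G.~Agrahari, C.~Bibby, S.~Boros, H.~J. Garcia, F.~Heidercheidt and Z.~Wang, On some structural properties of graphs with non-negative resistance curvature, arXiv:2607.13169 (2026).

\bibitem{gsy} M.~Guo, W.~Sun and Y.~Yang, Resistance curvature: recognition, polyhedral structure, and graph products, arXiv:2608.20778 (2026).

\bibitem{garcia} H.~J. Garcia, Classification of strictly resistance nonnegative graphs, arXiv:2609.23394 (2026).

\bibitem{sch} I.~J. Schoenberg, Remarks to Maurice Fr\'echet's article ``Sur la d\'efinition axiomatique d'une classe d'espace distanci\'es vectoriellement applicable sur l'espace de Hilbert'', \emph{Ann. of Math.} 36 (1935).

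\bibitem{mat} J.~Matou\v{s}ek, Intersection graphs of segments and $\ER$, arXiv:1406.2636 (2014).

\bibitem{edm} J.~Edmonds, Matroids and the greedy algorithm, \emph{Math. Programming} 1 (1971).

\bibitem{lau} S.~L. Lauritzen, \emph{Graphical Models}, Oxford University Press, 1996.

\bibitem{mnev} N.~E. Mn\"ev, The universality theorems on the classification problem of configuration varieties and convex polytopes varieties, in \emph{Topology and Geometry: Rohlin Seminar}, Lecture Notes in Math. 1346, Springer, 1988.

\bibitem{shor} P.~W. Shor, Stretchability of pseudolines is NP-hard, in \emph{Applied Geometry and Discrete Mathematics}, American Mathematical Society, 1991.

\bibitem{aam} M.~Abrahamsen, A.~Adamaszek and T.~Miltzow, The art gallery problem is $\ER$-complete, \emph{J. ACM} 69 (2022).

\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.

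\bibitem{hrs} C.~D. Hodgson, I.~Rivin and W.~D. Smith, A characterization of convex hyperbolic polyhedra and of convex polyhedra inscribed in the sphere, \emph{Bull. Amer. Math. Soc.} 27 (1992).

\bibitem{riv} I.~Rivin, A characterization of ideal polyhedra in hyperbolic $3$-space, \emph{Ann. of Math.} 143 (1996).

\end{thebibliography}

\end{document}
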